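\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Local Maximum Principle for\\ Functional Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the grid-independent convergence theorem of Ranasinghe and de Abreu for Gaussian belief propagation (GaBP) on variables that are \emph{functions}.
Earlier proofs, for scalars, vectors or functions, unroll the algorithm into a computation tree, and most then sum over its walks, whereas ours looks at one node for one iteration.
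Each message is read as a \emph{conditional mean}, so that an update solves one row of the linear system for the posterior mean.
A two-line maximum principle for that row then shows that the iteration is well defined, that the means converge geometrically to the exact solution, and that the messages converge in norm.
The resulting error bound is the same for all discretizations, and an example shows that its rate cannot be improved in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
Gaussian belief propagation (GaBP), as analyzed by Weiss and Freeman~\cite{WF}, is the sum-product algorithm~\cite{KFL} for Gaussian models, and converges on loopy graphs if the model is \emph{walk-summable}~\cite{MJW}.

Ranasinghe and de Abreu~\cite{RA} recently extended it to unknown functions, such as waveforms.
Their main result~\cite[Thm.~1]{RA} is that one spectral condition, on a matrix with one row per function, gives geometric convergence both for the functions and for all their finite expansions.
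Its proof invokes the block walk-sum analysis of~\cite[Prop.~4.2.1]{Mal}, the exactness of each iterate on a computation tree, and a norm bound for the couplings of that tree.
Can the theorem instead be read off the update equations?
We show that it can.

The proofs for walk-summable models known to us all pass through computation trees.
Walks on the tree are matched with walks on the graph in~\cite{MJW,ZF}, and the tree analysis is extended to vector nodes in~\cite{Mal,Kamper} and to nonsymmetric systems in~\cite{Fan}.
Moallemi and Van Roy treat the precisions by monotonicity and the potentials by non-backtracking walks, and join the two by a perturbation argument~\cite{MVRq}, or else differentiate the solution on the tree with respect to the data at its leaves~\cite{MVRc}.
The closest argument is that of Zhang, Cai and Fu~\cite{ZCF}, for scalars.
They bound the precisions by induction, set up a linear system for the error on the tree, and follow three auxiliary sequences from the leaves to the root, which gives the scalar case of our bound~\eqref{eq:rate}.
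The recent block theory of~\cite{Wat} concerns the fixed points of the precision equations.

Our proof uses no trees, walks or auxiliary recursions, as it keeps the precision and the potential of a message together in one affine map.
The contribution is an inequality for this map, namely~\eqref{eq:A}, which each update preserves by a \emph{local maximum principle} (Section~\ref{sec:local}).
It leads to a proof of all of~\cite[Thm.~1]{RA} from textbook facts alone (Section~\ref{sec:conv}), with a rate that is sharp (Section~\ref{sec:ex}).
The second theorem of~\cite{RA}, about scalar GaBP on grid samples, is a separate result, which we do not revisit.

\noindent\emph{Notation:} As in~\cite{RA}, kernels act as operators on the real space $L^2(\T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; $\delta$ is the identity; the \emph{gain} $\sigma_1(A)$ is the operator norm of $A$, and $A^*$ is its adjoint; $\rho(\cdot)$ denotes spectral radius; $\le$ between matrices or vectors is entrywise; a maximum over no terms is $0$; and a superscript $\ell$ counts iterations, except on constants, where it is a power.

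\section{Gaussian Models and Functional GaBP}\label{sec:model}
The model of~\cite[Sec.~IV]{RA} has $I$ unknown functions $x_i=C_i^{1/2}z_i$, with prior covariances $C_i$, where $z=(z_1,\dots,z_I)$ is unit white Gaussian noise under the prior.
Its factors $f$ have positive semidefinite precisions $Q^f$, with sum $Q=[Q_{ij}]$, and their potentials add up to $h=(h_1,\dots,h_I)$.
We assume throughout that the blocks $J_{ij}$ of $J\triangleq\delta+Q$ have finite gain and that $h_i\in L^2(\T)$.
As $J\succeq\delta$, both $J$ and the $J_{ii}$ have bounded inverses, and we set $z^\star\triangleq J^{-1}h$.

The further assumption of~\cite[Sec.~IV-A]{RA}, that all $Q^f_{ii}$ have finite trace, gives $Q$ finite trace.
It is needed only to define the posterior, whose density relative to the prior is $g/\E\{g\}$, where $\E$ is the prior average and
\begin{equation}\label{eq:g}
g\triangleq\exp\big(\langle h,z\rangle-\tfrac12\|Q^{1/2}z\|^2\big).
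\end{equation}

Let $\partial i\triangleq\{k\ne i:J_{ik}\ne0\}$.
\emph{Functional GaBP} starts from $W^0_{i\to j}=0$ and $\xi^0_{i\to j}=0$, for $j\in\partial i$, and iterates
\begin{align}
W^{\ell+1}_{i\to j}&=-J_{ji}(J^\ell_{i\setminus j})^{-1}J_{ij},\label{eq:W}\\
\xi^{\ell+1}_{i\to j}&=-J_{ji}(J^\ell_{i\setminus j})^{-1}h^\ell_{i\setminus j},\label{eq:xi}
\end{align}
where, with sums over $k\in\partial i\setminus\{j\}$,
\begin{equation*}
J^\ell_{i\setminus j}\triangleq J_{ii}+\textstyle\sum_kW^\ell_{k\to i},\qquad
h^\ell_{i\setminus j}\triangleq h_i+\sum_k\xi^\ell_{k\to i}.
\end{equation*}
Summing over all of $\partial i$ instead defines $\hat J^\ell_i$ and $\hat h^\ell_i$, and the \emph{belief} at $i$ has covariance $(\hat J^\ell_i)^{-1}$ and mean $\hat z^\ell_i\triangleq(\hat J^\ell_i)^{-1}\hat h^\ell_i$.

The convergence condition involves the $I\times I$ matrix $\bN$ with zero diagonal and, for $i\ne j$,
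\begin{equation}\label{eq:N}
N_{ij}\triangleq\sigma_1(R_{ij}),\qquad R_{ij}\triangleq J_{ii}^{-1/2}J_{ij}J_{jj}^{-1/2}.
\end{equation}

Finally, let $E_i:\R^K\to L^2(\T)$ map $K$ coefficients to their expansion in $K$ orthonormal functions.
The \emph{discretized model} has blocks $E_i^*J_{ij}E_j$ and potentials $E_i^*h_i$, its matrix~\eqref{eq:N} is denoted by $\bN_K$, and its iteration~\eqref{eq:W},~\eqref{eq:xi} is \emph{block GaBP}.
The arguments below hold in any separable real Hilbert space, and thus in $\R^K$ as well as in $L^2(\T)$.

\section{The Local Maximum Principle}\label{sec:local}
\subsection{From Walk-Summability to a Maximum Principle}
Let $\rho(\bN)<r<1$.
The vector $\bv\triangleq\sum_{n\ge0}(\bN/r)^n\mathbf 1$ is positive and satisfies $\bN\bv=r(\bv-\mathbf 1)\le r\bv$.
At node $i$, we use the norm
\begin{equation*}
|u|_i\triangleq\|J_{ii}^{1/2}u\|/v_i,
\end{equation*}
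which is equivalent to $\|u\|$.
By equation~\eqref{eq:N}, $|J_{ii}^{-1}J_{ik}u|_i\le N_{ik}(v_k/v_i)|u|_k$ for $k\ne i$, so any functions $u_k$ satisfy
\begin{equation}\label{eq:jac}
\Big|J_{ii}^{-1}\sum_{k\in\partial i}J_{ik}u_k\Big|_i\le r\max_{k\in\partial i}|u_k|_k.
\end{equation}
This is the classical contraction of the Jacobi iteration in a weighted maximum norm~\cite{BT}, a norm also used in~\cite{MVRc,ZCF}.

\begin{definition}[Local solution]
A \emph{local solution} at $i$ consists of functions $u$ and $u_k$, $k\in\partial i$, that satisfy row $i$ of $Jz=h$, i.e.,
\begin{equation}\label{eq:row}
J_{ii}u+\textstyle\sum_{k\in\partial i}J_{ik}u_k=h_i.
\end{equation}
\end{definition}

\begin{lemma}[Local maximum principle]\label{lem:max}
Let $\epsilon\ge0$. If two local solutions at $i$ satisfy
\begin{equation*}
|u_k-u_k'|_k\le\max\{\epsilon,\,|u-u'|_i\}\quad\text{for all }k\in\partial i,
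\end{equation*}
then $|u-u'|_i\le r\epsilon$.
\end{lemma}

\emph{Proof:} Subtracting the two equations~\eqref{eq:row} and applying~\eqref{eq:jac} gives $|u-u'|_i\le r\max\{\epsilon,|u-u'|_i\}$.
As $r<1$, the maximum must equal $\epsilon$.\hfill$\square$

\subsection{From Messages to Conditional Means}
As long as the inverses exist, define affine maps by $m^0_{i\to j}\triangleq0$ and
\begin{equation}\label{eq:m}
m^{\ell+1}_{i\to j}(w)\triangleq(J^\ell_{i\setminus j})^{-1}\big(h^\ell_{i\setminus j}-J_{ij}w\big),
\end{equation}
which is the mean that node $i$ would assign to $z_i$ if it were told that $z_j=w$.
Equations~\eqref{eq:W} and~\eqref{eq:xi}, together with the zero start, say that
\begin{equation}\label{eq:id}
W^\ell_{i\to j}w-\xi^\ell_{i\to j}=J_{ji}\,m^\ell_{i\to j}(w)
\end{equation}
for all $w$ and $\ell\ge0$.
We thus have three kinds of local solutions at $i$, namely:
\begin{itemize}
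\item[a)] \emph{Exact:} $u=z_i^\star$, and $u_k=z_k^\star$ for all $k$.
\item[b)] \emph{Message:} $u=m^{\ell+1}_{i\to j}(w)$, $u_j=w$, and $u_k=m^\ell_{k\to i}(u)$ for $k\ne j$.
\item[c)] \emph{Belief:} $u=\hat z^\ell_i$, and $u_k=m^\ell_{k\to i}(u)$ for all $k$.
\end{itemize}
To check b) and c), expand $J^\ell_{i\setminus j}u+J_{ij}w=h^\ell_{i\setminus j}$ and $\hat J^\ell_iu=\hat h^\ell_i$, and replace each $W^\ell_{k\to i}u-\xi^\ell_{k\to i}$ by $J_{ik}m^\ell_{k\to i}(u)$.

\section{Grid-Independent Convergence}\label{sec:conv}
\begin{theorem}[{Ranasinghe and de Abreu~\cite[Thm.~1]{RA}}]\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $\rho(\bN)<1$. Then
\textup{1)} all iterations of functional GaBP are well defined, its messages and beliefs converge (kernels in gain, functions in norm), and $\|\hat z_i^\ell-z_i^\star\|=O(r^\ell)$ for each $i$ and each $r>\rho(\bN)$, where $z^\star$ is the posterior mean if $Q$ has finite trace; and
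\textup{2)} for any $K$ and any choice of the $E_i$, we have $\bN_K\le\bN$ and $\rho(\bN_K)\le\rho(\bN)$, and \textup{1)} holds for block GaBP on the discretized model.
\end{theorem}

It suffices to treat $r<1$.
The proof applies Lemma~\ref{lem:max} three times, comparing b) with a), c) with a), and b) with b).

\subsection{Convergence of the Means}\label{sec:means}
Let $c\triangleq\max_i|z_i^\star|_i$.
We show by induction that the messages of iteration $\ell$ exist and that, on every edge and for all $w$,
\begin{equation}\label{eq:A}
\boxed{\;|m^\ell_{i\to j}(w)-z_i^\star|_i\le\max\{cr^\ell,\,|w-z_j^\star|_j\}.\;}
\end{equation}
For $\ell=0$, this holds by the choice of $c$.
Assume it for $\ell$.

Replacing $w$ by $sw$, dividing by $s$ and letting $s\to\infty$ shows that the linear part $L_{k\to i}$ of each $m^\ell_{k\to i}$ satisfies $|L_{k\to i}u|_k\le|u|_i$.
As $W^\ell_{k\to i}=J_{ik}L_{k\to i}$ by equation~\eqref{eq:id}, inequality~\eqref{eq:jac} shows that $J_{ii}^{-1}\sum_kW^\ell_{k\to i}$, summed over any subset of $\partial i$, has operator norm at most $r$ with respect to $|\cdot|_i$.
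By the Neumann series, $J^\ell_{i\setminus j}$ and $\hat J^\ell_i$ have inverses, bounded uniformly in $\ell$, so the beliefs and the next messages exist.

Now compare b) with a), taking for $\epsilon$ the right-hand side of~\eqref{eq:A}.
The hypothesis of Lemma~\ref{lem:max} holds for $k=j$ by the choice of $\epsilon$, and for $k\ne j$ by~\eqref{eq:A} on the edge $k\to i$.
Hence $|m^{\ell+1}_{i\to j}(w)-z_i^\star|_i\le r\epsilon$, which implies~\eqref{eq:A} for $\ell+1$.

Comparing c) with a) in the same way, with $\epsilon=cr^\ell$, yields the claimed rate,
\begin{equation}\label{eq:rate}
|\hat z_i^\ell-z_i^\star|_i\le c\,r^{\ell+1}.
\end{equation}

\subsection{Convergence of the Messages}\label{sec:msgs}
Let $B_i\triangleq\{u:|u-z_i^\star|_i\le c+1\}$, a ball of diameter $D\triangleq2c+2$.
By~\eqref{eq:A}, every $m^\ell_{i\to j}$ maps $B_j$ into $B_i$.
We claim that, on every edge, for all $n\ge0$ and $w,w'\in B_j$,
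\begin{equation}\label{eq:B}
|m^\ell_{i\to j}(w)-m^{\ell+n}_{i\to j}(w')|_i\le\max\{Dr^\ell,\,|w-w'|_j\}.
\end{equation}
For $\ell=0$, this holds as both values lie in $B_i$.
Given~\eqref{eq:B} for $\ell$, take its right-hand side as $\epsilon$, and compare the local solutions b) with $u=m^{\ell+1}_{i\to j}(w)$ and $u'=m^{\ell+n+1}_{i\to j}(w')$.
Since $u,u'\in B_i$, inequality~\eqref{eq:B} applies to them on the edges $k\to i$, so Lemma~\ref{lem:max} gives $|u-u'|_i\le r\epsilon$, and thus~\eqref{eq:B} for $\ell+1$.

With $w=w'$, the maps $m^\ell_{i\to j}$ are therefore uniformly Cauchy on $B_j$, which contains the unit ball $|w|_j\le1$.
By equation~\eqref{eq:id}, $\xi^\ell_{i\to j}$ converges in norm (take $w=0$), and then $W^\ell_{i\to j}$ converges in gain, both with error $O(r^\ell)$.
So do the covariances $(\hat J^\ell_i)^{-1}$, as they are uniformly bounded and $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$.

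\subsection{Exactness and Discretization}\label{sec:rest}
The two remaining claims concern the model only.

First, let $Q$ have finite trace, and hence an orthonormal eigenbasis $\psi_n$ with summable eigenvalues $q_n\ge0$.
Under the prior, the $\zeta_n\triangleq\langle\psi_n,z\rangle$ are independent standard Gaussians, and, with the square-summable $b_n\triangleq\langle\psi_n,h\rangle$, equation~\eqref{eq:g} reads
\begin{equation*}
g=\textstyle\prod_n\exp\big(b_n\zeta_n-\tfrac12q_n\zeta_n^2\big).
\end{equation*}
With probability one, $0<g\le e^{\langle h,z\rangle}$, so $\E\{g\}>0$ and $\E\{g^2\}<\infty$.
All factors but the $n$-th are independent of $\zeta_n$, so the posterior density of $\zeta_n$ is proportional to $\exp(b_n\zeta_n-\frac12(1+q_n)\zeta_n^2)$, with mean $b_n/(1+q_n)=\langle\psi_n,z^\star\rangle$.
The linear functional $a\mapsto\E\{g\langle a,z\rangle\}/\E\{g\}$ is bounded, by the Cauchy-Schwarz inequality, and agrees with $\langle a,z^\star\rangle$ on a basis, hence everywhere.
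Thus, $z^\star$ is the posterior mean of $z$, and $C_i^{1/2}z_i^\star$ that of $x_i$, which completes 1).

For 2), we use, as in~\cite{RA}, that restriction to subspaces cannot raise a gain.
The maps $U_i\triangleq J_{ii}^{1/2}E_i(E_i^*J_{ii}E_i)^{-1/2}$ satisfy $U_i^*U_i=\mathbf I$, and the normalized couplings~\eqref{eq:N} of the discretized model are $U_i^*R_{ij}U_j$.
Hence $0\le\bN_K\le\bN$, the same holds for all powers, and so $\rho(\bN_K)\le\rho(\bN)$.
The discretized precision is the identity plus the positive semidefinite $[E_i^*Q_{ij}E_j]$, so 1) applies to it.
This proves Theorem~\ref{thm:main}.\hfill$\square$

\emph{Remark:} The maximum in~\eqref{eq:A} is what closes the induction.
With a sum in its place, i.e., with separate bounds on the slope and the offset of a message, the same step multiplies the offset by $r/(1-r)$, and contracts only for $r<\frac12$.
Two limiting cases of~\eqref{eq:A} are known for scalars: large $w$ gives a precision bound of the kind in~\cite[Lem.~1]{ZCF}, and a zero offset gives the observation of~\cite[Lem.~2]{MVRc} that messages which are exact at the solution remain so.

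\subsection{Implications of the Proof}
Three refinements of Theorem~\ref{thm:main} follow at little cost.

\emph{1) The rate $\rho(\bN)$ is allowed:} Only $\bv>0$, $\bN\bv\le r\bv$ and $r<1$ were used.
As $\bN$ is symmetric, the Perron vectors of its connected components form such a $\bv$ for $r=\rho(\bN)$.
For scalars, inequality~\eqref{eq:rate} is then~\cite[Cor.~1]{ZCF}.

\emph{2) The constant is grid-independent:} Equations~\eqref{eq:jac} and~\eqref{eq:row} give $c\le rc+\max_k|J_{kk}^{-1}h_k|_k$.
Since $J_{kk}\succeq\delta$ for all $k$, inequality~\eqref{eq:rate} implies
\begin{equation*}
\|\hat z_i^\ell-z_i^\star\|\le\frac{v_i\,r^{\ell+1}}{1-r}\max_k\frac{\|h_k\|}{v_k}.
\end{equation*}
As $\bN_K\bv\le r\bv$ and $\|E_k^*h_k\|\le\|h_k\|$, the same right-hand side bounds the error of block GaBP for all $K$.

\emph{3) The schedule is free:} If all current messages satisfy~\eqref{eq:A} for $\ell$, then any updated one satisfies it for $\ell+1$, and so still for $\ell$.
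Inequality~\eqref{eq:rate} therefore holds after $\ell$ sweeps, each of which updates every message at least once, in any order.
For scalars, asynchronous convergence was shown in~\cite{MVRq,MVRc}.

\section{Example: Sharpness on Complete Graphs}\label{sec:ex}
To see how little the argument loses, fix $0<r<1$, and consider $d+1$ scalar variables with $h_i=1$, $J_{ii}=1/(1-r)$ and $J_{ij}=-(r/d)J_{ii}$ for $i\ne j$.
Then $Q$ is a positive multiple of a graph Laplacian, $z_i^\star=1$ and $\rho(\bN)=r$, and inequality~\eqref{eq:rate}, with $\bv=\mathbf 1$, reads $|1-\hat z_i^\ell|\le r^{\ell+1}$.

By symmetry, $m^\ell_{i\to j}(w)=1+a_\ell(w-1)-e_\ell$ on all edges, with $a_0=0$ and $e_0=1$.
With $\theta\triangleq r(1-1/d)$, the local solution b) gives
\begin{equation*}
a_{\ell+1}=\frac{r/d}{1-\theta a_\ell},\qquad e_{\ell+1}=\frac{\theta e_\ell}{1-\theta a_\ell},
\end{equation*}
so $0\le a_\ell\le1$ and $e_\ell\ge\theta^\ell$, and c) gives
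\begin{equation*}
1-\hat z_i^\ell=\frac{re_\ell}{1-ra_\ell}\ge(1-1/d)^\ell\,r^{\ell+1}.
\end{equation*}
As $d$ is arbitrary, neither the constant in~\eqref{eq:rate} nor the rate $\rho(\bN)$ can be lowered for all graphs at once.

\section{Conclusion}
We proved the grid-independent convergence of functional GaBP directly from its updates.
The exact solution, the messages and the beliefs all satisfy the same row of $Jz=h$, and one maximum principle for that row replaces both the computation tree and the walk-sums.

\end{document}
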